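# A Short Convergence Proof for Asynchronous Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the AsyPFL method of Ma et al. (2022), clients run stochastic gradient descent locally and contact the server at different periods. The main theorem of that paper bounds the error of the global model by $O(T^{-2/3})$. The inequality is false as printed, so we prove a corrected version. The proof uses one subtraction of textbook inequalities, one triangle inequality and one induction, and gives the faster rate $O(1/T)$ with the original learning rates. A second induction removes any assumption of bounded gradients and recovers the printed inequality for all $T$ beyond an explicit threshold. Two counterexamples show why a correction is needed. In particular, the error can become exponentially large in the condition number, even for identical clients with exact gradients.

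**Keywords:** Personalized federated learning; Asynchronous optimization; Local SGD

## 1. Introduction

Personalized federated learning trains a model for each client with the help of a shared global model. A server that waits for every client moves at the pace of the slowest one. AsyPFL (Ma et al. (2022)) therefore gives each client its own communication period. Its main guarantee, Theorem 2 of that paper, concerns the global model under a decaying learning rate.

That theorem cannot be proved as it stands, except vacuously. It assumes that the losses are both Lipschitz and strongly convex, which no function on $\mathbb R^d$ is. If Lipschitz continuity is dropped, or required only on a region containing the iterates, the inequality fails for a single client with a quadratic loss.

This paper makes three contributions. First, we give a short proof of a corrected bound at every time $T$ (Theorem 1). It keeps the updates and learning rates and improves the exponent from $2/3$ to $1$. The initial term is corrected, and the size of the gradients takes the place of their discrepancy.

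Second, we show that the gradients are automatically bounded in mean square. Thus the claimed rate holds under a subset of the original assumptions, and the printed inequality holds for all large $T$ (Theorem 2). With a smaller initial learning rate, the original discrepancy constant is valid at every $T$ (Theorem 3).

Finally, we show that if the printed learning rates and discrepancy constant are both kept, then no initial term polynomial in the parameters makes the bound true (Section 4).

## 2. Related Work

**Local SGD** We use a virtual sequence that receives every gradient immediately. This is the perturbed iterate method of Mania et al. (2017), applied to local SGD by Stich (2018). Li et al. (2019) treat synchronous, heterogeneous clients with bounded gradients. The form of our Theorem 1, its initial term and its last-iterate induction come from their work.

Our simplification lies in the descent step. The short analysis of Khaled et al. (2019) uses one lemma for an inner product and another for the squared norm of the averaged gradient. We use the co-coercive form of convexity in the first estimate, so the squared norm cancels and the second estimate is unnecessary. The heterogeneity term $6L\Gamma$ of Li et al. (2019) and Ma et al. (2022) never arises. The inequalities involved are classical. Related uses include the perturbed strong convexity lemma of Karimireddy et al. (2020) and the recursion of Patel et al. (2026).

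**Asynchronous Optimization** The closest earlier result is Theorem 5.1 of Stich (2018). It gives $O(1/T)$ for a weighted average of asynchronous iterates, with identical objectives and bounded gradients. Avdiukhin and Kasiviswanathan (2021) match synchronous rates under arbitrary communication patterns, so the rate itself is not new. Analyses without bounded gradients typically sum the client drift over rounds and absorb it into the descent, as in Khaled et al. (2019). We instead feed the estimates behind Theorem 1 back into its hypothesis.

**Spiraling Gradient Flows** Gradient curves of convex functions can spiral (Daniilidis et al. (2008); Bolte and Pauwels (2020); Daniilidis et al. (2021)). Our second counterexample turns this known phenomenon into an instability of asynchronous aggregation.

## 3. Convergence of AsyPFL

### 3.1. AsyPFL: Preliminaries and Problem Formulation

**Notations** There are $M$ clients, with losses $F_k:\mathbb R^d\to\mathbb R$ and weights $p_k>0$ summing to one. The objective $F=\sum_kp_kF_k$ has minimizer $\omega^*$ and minimum $F^*$. At step $t$ the server holds $\omega^t$. Client $k$ holds $\omega_k^t$ and computes a stochastic gradient $g_k^t=\nabla F_k(\omega_k^t,\xi_k^t)$. It communicates every $H_k=\pi_kE$ steps, where $E$ is the base number of local steps and $\pi_k$ is its staleness indicator.

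**Assumption 1** *(Smoothness) Each $\nabla F_k$ is $L$-Lipschitz.*

**Assumption 2** *(Strong convexity) Each $F_k$ is $\mu$-strongly convex, with $\mu>0$.*

**Assumption 3** *(Bounded variance) Given the past, $g_1^t,\dots,g_M^t$ are independent with means $\nabla F_k(\omega_k^t)$. Moreover, $\mathbb E\|g_k^t-\nabla F_k(\omega_k^t)\|^2\le\sigma_k^2$.*

**Assumption 4** *(Bounded gradient discrepancy) For all $k$ and $t$, a fresh unbiased gradient at the global model satisfies $\mathbb E\|\nabla F_k(\omega^t,\xi_k^t)-\nabla F(\omega^t)\|\le\chi$.*

These are the assumptions of Ma et al. (2022), with Lipschitz continuity of the losses omitted and independent sampling made explicit. Only Theorem 3 uses Assumption 4. We write

$$\kappa=\frac L\mu,\qquad R=\|\omega^0-\omega^*\|,\qquad \sigma^2=\sum_kp_k^2\sigma_k^2,\qquad \Gamma=F^*-\sum_kp_k\min F_k,$$

$$H=\max_kH_k,\qquad D^2=\sum_kp_kH_k(H_k-1)=E\sum_kp_k(\pi_k^2E-\pi_k).$$

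### 3.2. AsyPFL: Algorithm

All models start at $\omega^0$. Let $r_k(t)$ be the largest multiple of $H_k$ not exceeding $t$. The updates are

$$v_k^{t+1}=\omega_k^t-\eta_tg_k^t,\qquad \omega^{t+1}=\omega^t+\sum_{k:\,H_k\mid t+1}p_k\big(v_k^{t+1}-\omega^{r_k(t)}\big).\tag{1}$$

Client $k$ then sets $\omega_k^{t+1}=\omega^{t+1}$ if $H_k\mid t+1$, and $\omega_k^{t+1}=v_k^{t+1}$ otherwise. These are Equations (3) and (4) of Ma et al. (2022), with stochastic gradients. The personalized models do not enter these updates or the theorem.

The learning rate is

$$\eta_t=\frac2{\mu(\gamma+t)},\qquad\gamma\ge\max\{8\kappa,H\}.\tag{2}$$

We abbreviate $\rho=L\eta_0=2\kappa/\gamma\le1/4$ and $V=\sigma^2+\mu^2\gamma R^2/4$.

### 3.3. AsyPFL: Theoretical Analysis

Theorem 2 of Ma et al. (2022) asserts that, for $\gamma=\max\{8\kappa,H\}$,

$$\mathbb E[F(\omega^T)]-F^*\le\frac{2L}{\mu(\gamma+T)^{2/3}}\Big(\frac A\mu+2LR\Big),\qquad A=\sigma^2+6L\Gamma+8D^2\chi^2.\tag{3}$$

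Their variance term contains an undefined factor $\Sigma_k^2$. We omit it, as their Theorem 3 does. It has no effect on our counterexamples, where $\sigma_k=0$. The corrected statement is as follows.

**Theorem 1** *Under Assumptions 1–3 and (2), let $T\ge0$ and let $G^2\ge\mathbb E\|g_k^t\|^2$ for all $k$ and all $t<T$. Then*

$$\mathbb E[F(\omega^T)]-F^*\le\frac{4L}{\mu(\gamma+T)}\Big(\frac{\sigma^2+32\rho D^2G^2}\mu+\frac{\mu\gamma}4R^2\Big).\tag{4}$$

Since $32\rho\le8$ and $(\gamma+T)^{1/3}\ge2$, Theorem 1 implies (3) with $G$ in place of $\chi$ and $\mu\gamma R^2/4$ in place of $2LR$. The new initial term equals $2LR^2$ when $\gamma=8\kappa$. If the losses are $L_c$-Lipschitz around the iterates, one may take $G^2=L_c^2+\max_k\sigma_k^2$. The next theorem shows that no such assumption is needed.

**Theorem 2** *Under Assumptions 1–3 and (2), put*

$$\sigma_{\max}=\max_k\sigma_k,\quad\zeta=\max_k\|\nabla F_k(\omega^*)\|,\quad K=\sigma_{\max}^2+3\zeta^2+6\kappa\rho V,\quad\gamma_0=48\kappa^{3/2}H.$$

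*Then Theorem 1 applies, for every $T$, with*

$$G^2=2K\max\{1,\gamma_0/\gamma\}^{8\kappa}.\tag{5}$$

*In particular, (3) holds as printed whenever $(\gamma+T)^{1/3}(A+2\mu LR)\ge2(V+8D^2G^2)$. This includes all sufficiently large $T$.*

The exponential factor in (5) disappears when $\gamma\ge\gamma_0$. Increasing $\gamma$ further restores the original constant $A$ at all times.

**Theorem 3** *Under Assumptions 1–4, take $\gamma\ge192\kappa^{3/2}H^2/\min_kp_k^2$ in (2). Then, for every $T\ge0$,*

$$\mathbb E[F(\omega^T)]-F^*\le\frac{8L(V+D^2\chi^2)}{\mu^2(\gamma+T)}\le\frac{2L}{\mu(\gamma+T)^{2/3}}\Big(\frac A\mu+\frac{\mu\gamma}4R^2\Big).$$

Table 1 compares these results with the earlier analyses on which we build. We have not seen the supplement of Ma et al. (2022), and we use none of its lemmas. All our proofs are in the supplemental material below.

**Table 1:** Scope of the analyses.

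| Result | Asynchronous | Different losses | Assumes bounded gradients | Output |
|---|---|---|---|---|
| Stich (2018), Theorem 5.1 | yes | no | yes | weighted average |
| Li et al. (2019), Theorem 1 | no | yes | yes | last model |
| Khaled et al. (2019), Theorem 1 (convex, exact gradients) | no | yes | no | average |
| Theorems 1 and 2 together | yes | yes | no | last model |

## 4. Counterexamples and Discussion

Both examples use identical losses and exact gradients. Hence Assumptions 3 and 4 hold with $\sigma_k=\chi=0$, and $\Gamma=A=0$.

### 4.1. Effects of the Initial Term

**Proposition 1** *Inequality (3) fails for $M=1$, $F(x)=x^2/2$, $L=\mu=1$, $\omega^0=1$, $\pi_1=1$ and $E=T=4000$.*

Here $R=1$, and the iterates stay in $[0,1]$, where $F$ is $1$-Lipschitz. So neither squaring $R$ nor reading $L$ as the larger of the Lipschitz and smoothness constants repairs (3).

### 4.2. Effects of Asynchrony

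One might hope to correct only the initial term. However, a downloaded model lacks the updates that other clients have not yet sent, and these do not vanish when $\chi=0$.

**Proposition 2** *There are a constant $c>0$ and a fixed two-client instance with $L=2$, $R=1$ and $A=0$ that satisfies Assumptions 1–4 with $\mu=2/\kappa$ for every $\kappa\ge4$, and has the following property. For all large $\kappa$, the choice $\gamma=\max\{8\kappa,H\}$ gives*

$$F(\omega^T)-F^*\ge e^{c\kappa}$$

*at some time $T\le2\kappa$ when both clients communicate.*

Thus, with $L$ the smoothness constant, replacing $2LR$ in (3) by any polynomial in $L,1/\mu,\gamma,H,R$ leaves the inequality false. Exponential dependence on $\kappa$ in (5) is also unavoidable. On this instance (5) is $e^{O(\kappa\log\kappa)}$, so its exponent is sharp up to a logarithmic factor.

## 5. Conclusion

With its original learning rates, the global model of AsyPFL converges at rate $O(1/T)$ under smoothness, strong convexity and bounded variance alone. The printed bound holds for all large $T$, but not for all $T$. To hold at every time, it needs a corrected initial term together with a larger constant or a smaller learning rate.

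## Supplemental Material

Translate coordinates so that $\omega^*=0$, and write $|X|=(\mathbb E\|X\|^2)^{1/2}$. We use one textbook fact (Nesterov (2004), Theorem 2.1.5): every convex $L$-smooth function $f$ on $\mathbb R^d$ satisfies

$$\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2.\tag{6}$$

### A. Proof of Theorem 1

Define the virtual sequence by $z^0=\omega^0$ and $z^{t+1}=z^t-\eta_t\sum_kp_kg_k^t$.

**Descent** Apply (6) to $F_k$ at $x=\omega_k^t$. Subtracting the lower bound at $y=0$ from the upper bound at $y=z^t$ gives

$$F_k(z^t)-F_k(0)-\langle\nabla F_k(\omega_k^t),z^t\rangle\le\frac L2\|z^t-\omega_k^t\|^2-\frac1{2L}\|\nabla F_k(\omega_k^t)-\nabla F_k(0)\|^2.$$

Average with weights $p_k$ and put $h=\sum_kp_k\nabla F_k(\omega_k^t)$. By strong convexity, Jensen's inequality and $\nabla F(0)=0$,

$$-2\langle h,z^t\rangle+\frac1L\|h\|^2\le-\mu\|z^t\|^2+L\sum_kp_k\|z^t-\omega_k^t\|^2.$$

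Assumption 3 gives $|z^{t+1}|^2\le|z^t-\eta_th|^2+\eta_t^2\sigma^2$. Expanding the square and using $\eta_t\le1/L$, we obtain

$$|z^{t+1}|^2\le(1-\mu\eta_t)|z^t|^2+\eta_t^2\sigma^2+L\eta_t\sum_kp_k|z^t-\omega_k^t|^2.\tag{7}$$

**Delay** Fix $t\le T$. Put $S_j(r)=\sum_{s=r}^{t-1}\eta_sg_j^s$ and $d_j=H_j-1$. The server has received exactly the gradients of client $j$ with index below $r_j(t)$, and client $k$ last downloaded at time $r_k(t)$. Hence

$$\omega^t-z^t=\sum_jp_jS_j(r_j(t)),\qquad\omega_k^t-z^t=\sum_jp_jS_j\big(r_j(r_k(t))\big)-S_k(r_k(t)).$$

Since $\eta_{t-i}\le(1+i/\gamma)\eta_t$ for $0\le i\le t$, a sum $S_j$ of $m$ terms has $|S_j|\le m\big(1+\frac{m+1}{2\gamma}\big)\eta_tG$. For $S_j(r_j(t))$ we have $m\le d_j\le\gamma-1$. For $S_j(r_j(r_k(t)))$ we have $m\le d_j+d_k\le2\gamma-1$. As $\sum_jp_jd_j\le(\sum_jp_jd_j^2)^{1/2}\le D$, the triangle inequality gives

$$|\omega^t-z^t|\le\tfrac32D\eta_tG,\qquad|\omega_k^t-z^t|\le\big(2D+\tfrac72d_k\big)\eta_tG.\tag{8}$$

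In particular, $\sum_kp_k|\omega_k^t-z^t|^2\le\frac{121}4D^2\eta_t^2G^2$.

**Induction** Let $W=V+\frac{121}4\rho D^2G^2$. We claim that

$$|z^t|^2\le\frac{2\eta_t}\mu W\qquad(0\le t\le T).\tag{9}$$

This holds at $t=0$ because $W\ge\mu^2\gamma R^2/4$. If it holds at $t$, then (7), (8) and $L\eta_t\le\rho$ give

$$|z^{t+1}|^2\le(1-\mu\eta_t)\frac{2\eta_t}\mu W+\eta_t^2W=\Big(1-\frac1{\gamma+t}\Big)\frac{2\eta_t}\mu W\le\frac{2\eta_{t+1}}\mu W.$$

Finally, by smoothness, (8), (9) and $\mu\eta_T\le\rho$,

$$\mathbb E[F(\omega^T)]-F^*\le L\big(|z^T|^2+|\omega^T-z^T|^2\big)\le\frac{2L\eta_T}\mu\Big(W+\frac98\rho D^2G^2\Big).$$

Since $\frac{121}4+\frac98<32$, this proves (4). ∎

### B. Proof of Theorem 2

Let $y_t=\max_k|g_k^t|$ and let $G$ be given by (5). We prove $y_t\le G$ by strong induction on $t$. Assumptions 1 and 3 give

$$|g_k^t|^2\le\sigma_{\max}^2+(\zeta+L|\omega_k^t|)^2.\tag{10}$$

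*Case $\gamma(\gamma+t)\le\gamma_0^2$.* In $\omega_k^t-\omega^0$, the gradients of each step $s<t$ have total weight at most $\eta_s$. Indeed, they come from the server if $s<r_k(t)$, and from client $k$ alone otherwise. So (10) gives

$$y_t\le a+L\sum_{s<t}\eta_sy_s,\qquad a=\sigma_{\max}+\zeta+LR.$$

Since $6\kappa\rho V\ge3L^2R^2$, Cauchy–Schwarz gives $a^2\le(1+\frac13+\frac13)K\le2K$. Iterating the recursion and applying Bernoulli's inequality,

$$y_t\le a\prod_{s<t}\Big(1+\frac{2\kappa}{\gamma+s}\Big)\le a\Big(\frac{\gamma+t}\gamma\Big)^{2\kappa}\le\sqrt{2K}\Big(\frac{\gamma_0}\gamma\Big)^{4\kappa}\le G.$$

*Case $\gamma(\gamma+t)>\gamma_0^2$.* Estimates (8) and (9) at time $t$ use only $y_s\le G$ for $s<t$. As $D,d_k\le H$, they yield

$$|z^t|^2\le\frac{2\eta_t}\mu(V+32\rho H^2G^2),\qquad|\omega_k^t-z^t|^2\le32\eta_t^2H^2G^2.$$

By (10) and $L\eta_t\le\rho\le\kappa\rho$,

$$\begin{aligned}y_t^2&\le\sigma_{\max}^2+3\zeta^2+3L^2|z^t|^2+3L^2\max_k|\omega_k^t-z^t|^2\\&\le K+288\kappa\rho L\eta_tH^2G^2=K+\frac{\gamma_0^2}{2\gamma(\gamma+t)}G^2\le G^2.\end{aligned}$$

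This completes the induction. Comparing (4) with (3) gives the stated condition on $T$. If $A+2\mu LR>0$, it holds for all large $T$. Otherwise $R=\sigma=\Gamma=0$. Then $\omega^*$ minimizes every $F_k$, so $\zeta=V=G=0$ and the condition holds for every $T$. ∎

### C. Proof of Theorem 3

Here $\gamma\ge\gamma_0$, so Theorem 2 gives $G^2=2K$. By (4) and strong convexity, $|\omega^t|\to0$. Assumption 4 and Jensen's inequality give $\mathbb E\|\nabla F_k(\omega^t)-\nabla F(\omega^t)\|\le\chi$. The gradients are Lipschitz, so letting $t\to\infty$ shows that $\zeta\le\chi$.

Put $p=\min_kp_k$. We have $\rho\le p^2/(96\sqrt\kappa H^2)$, $D\le H$ and $p^2\sigma_{\max}^2\le\sigma^2$. Therefore

$$32\rho D^2G^2=64\rho D^2\big(\sigma_{\max}^2+3\zeta^2+6\kappa\rho V\big)\le\tfrac23\sigma^2+2D^2\chi^2+\tfrac1{24}V\le V+2D^2\chi^2.$$

Substitution in (4) gives the first inequality. The second follows from $(\gamma+T)^{1/3}\ge4$ and $\sigma^2+D^2\chi^2\le A$. ∎

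### D. Proof of Proposition 1

Here $\gamma=E$, and the server receives the client's model at time $E$. Thus

$$\omega^E=\prod_{t=0}^{E-1}\frac{E+t-2}{E+t}=\frac{E-2}{4E-2}>\frac15.$$

The left side of (3) exceeds $1/50$, while the right side is $4/8000^{2/3}=1/100$. ∎

### E. Proof of Proposition 2

**The loss** Fix a large integer $N$ and put $\delta=\pi/N$. In polar coordinates on $\mathbb R^2$, define

$$f=\tfrac12r^2+\delta r^2\sin8\psi,\qquad\psi=\theta-\delta\log r,\qquad f(0)=0.$$

Uniformly for $\delta\le1$, we have $\nabla\psi=O(1/r)$ and $\nabla^2\psi=O(1/r^2)$. So $f$ is $C^1$, $\nabla f(0)=0$, and $\nabla^2f=I+O(\delta)$ away from the origin. For large $N$, $f$ is therefore $\frac12$-strongly convex and $2$-smooth. Its gradient flow $\Phi_s$ satisfies $e^{-2s}\|x\|\le\|\Phi_s(x)\|\le\|x\|$.

Along the flow,

$$\frac{d\log r}{ds}=-\big(1+2\delta\sin8\psi-8\delta^2\cos8\psi\big),\qquad\frac{d\theta}{ds}=-8\delta\cos8\psi.$$

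Hence $d\psi/ds=\delta(1-8\cos8\psi+O(\delta))$ is a smooth, $\pi/4$-periodic function of $\psi$ alone that changes sign. A solution cannot cross its zeros, so $\psi$ changes by at most $\pi/4$. The change in $\theta$ by time $s$ is thus within $\pi/4$ of $-\delta s(1+O(\delta))$.

For large $N$ and $s\in[4N/5,N]$, this angle lies in $[-3\pi/2,-\pi/2]$. Consequently $\langle\Phi_s(x),x\rangle\le0$, and

$$\|\Phi_s(x)-x\|\ge\sqrt{1+e^{-4N}}\,\|x\|\qquad\text{for all }x.\tag{11}$$

**The clients** Take $F_1=F_2=f$, $E=1$, $\pi_1=1$, $\pi_2=H>8N$, $p_1=8N/H$, $p_2=1-p_1$ and $\|\omega^0\|=1$. Let $L=2$ and $\mu=2/\kappa$, with $\kappa\ge\max\{4,H/8\}$. To make $\mu$ the exact modulus of convexity, one may add a third coordinate $y$ with loss $\mu y^2/2$, started at zero. We have $\gamma=8\kappa$, and $\eta_t=\kappa/(8\kappa+t)\in[1/10,1/8]$ for $t\le2\kappa$.

Consider a block of $H$ steps between two communications of client 2, ending by time $2\kappa$. All models start the block at a common point $x$. By (1), they end it at

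$$x^+=u+p_2(v-x),$$

where $u$ and $v$ result from $H$ gradient steps from $x$ with step sizes $p_1\eta_t$ and $\eta_t$, respectively. The Hessian bounds give $\|v\|\le(19/20)^H\|x\|$.

The point $u$ is an Euler approximation of $\Phi_s(x)$, where $s=\sum_tp_1\eta_t\in[4N/5,N]$. Each of its $H$ steps has local error at most $2(N/H)^2\|x\|$, and later steps amplify that error by at most $e^{2N}$. Hence

$$\|x^+-(\Phi_s(x)-x)\|\le\Big(\frac{2N^2e^{2N}+8N}H+\Big(\frac{19}{20}\Big)^H\Big)\|x\|.$$

By (11), we can fix $H$ and $\lambda>1$, depending only on $N$, such that $\|x^+\|\ge\lambda\|x\|$ in every such block. At $T=H\lfloor2\kappa/H\rfloor$ we obtain

$$F(\omega^T)-F^*\ge\tfrac14\|\omega^T\|^2\ge\tfrac14\lambda^{2\lfloor2\kappa/H\rfloor}.$$

For large $\kappa$, this is at least $e^{c\kappa}$ with $c=(\log\lambda)/H$. ∎
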